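# Multi-Class Social Machine Learning Under Limited Data: The Price of a Single Belief Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, agents train classifiers independently and then label a data stream by pooling beliefs over a graph. The existing finite-sample theory covers two classes, and this paper treats $M$ classes. We give an algorithm that merges arbitrary pairwise classifiers into one surrogate likelihood, using a number of samples per class that is logarithmic in $M$. With $K$ agents, $N$ training samples per class, $S$ observations and an average pairwise risk gap $\Delta\ge1/M$, its error exponent after a short transient is at least of order
$$K\Delta S\,\min\Big\{1,\frac{\log(1+N/S)}{\log M}\Big\}.$$
We prove that in large networks no independently trained strategy with log-linear pooling improves on this by more than a universal constant. We also determine how much mismatch between training and prediction such pooling can tolerate: in the worst case, a fraction $\Theta(1/\log M)$ of the distance between classes.

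**Keywords:** Social machine learning, multi-class classification, error exponent, pairwise coupling, robust testing

## 1. Introduction

Social learning lets a network identify a hypothesis from streaming observations. Each agent updates a belief vector with its own likelihood model and pools the result with its neighbors [4, 5]. The *social machine learning* (SML) strategy of Bordignon, Vlaski, Matta and Sayed [2] handles unknown likelihoods. Every agent first trains a classifier on its own labeled data, and the classifier then replaces the likelihood during prediction.

Hu, Bordignon, Kayaalp and Sayed [1] asked how much data the two phases require. They bounded the probability of error for two classes and left the multi-class case open.

The obstacle is structural. A belief vector assigns one score to each class, so the statistic that compares two classes is a difference of scores. These differences sum to zero around every cycle of classes, while separately trained binary classifiers obey no such constraint. Moreover, debiasing as in [1, 2] supplies only $M-1$ free offsets, against $M(M-1)$ margin conditions. Running a separate binary protocol for each pair avoids the problem, but it sends $\binom M2$ numbers over every link and produces no belief vector.

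We show that the constraint can always be met, and we determine its cost.

1. Any pairwise classifiers can be merged into one score vector that inherits a margin on all pairs simultaneously, from $O(\Delta^{-1}\log M)$ samples per class (Theorem 1). The likelihoods are arbitrary, and an individual agent may confuse most of the classes.
2. The resulting error exponent is the one in the abstract (Theorem 2), and it is optimal in large networks (Theorem 3). For $N=S$, a single belief vector costs a factor $\Theta(\log M)$ relative to pairwise protocols. The cost becomes constant only when $N\ge M^{\Omega(1)}S$.
3. If the prediction data deviate from the training model, additive scores can tolerate a deviation of $1/(32\log M)$ times the class separation. In general they cannot tolerate $6/\log M$ times the separation (Theorem 4).

***Related works.*** The error bounds of [1] and of the recent single-observation study [3] are binary. Classification from training sequences goes back to Gutman [6] for fixed finite alphabets, and minimax rates for two hypotheses in several nonparametric families appear in [7, 8]. Pairwise coupling [9, 10] converts pairwise outputs into class probabilities. We are not aware of a coupling method with a guarantee for every pair when the outputs are mutually inconsistent. Our algorithm follows the template of online multi-objective learning [11], with the multiplicative update of [13], the mixing step of [14], and an eigenvector step in the spirit of [10, 12].

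For two hypotheses, Huber's robust test is additive [15]. For more hypotheses, the standard robust methods use tournaments or minimum distance [16]. Our mismatch result builds on the localization of electrical flows, proved by Schild, Rao and Srivastava [17] and sharpened by Gurel-Gurevich, Nachmias and Sachdeva [18]. We adapt their argument to directed graphs and vector-valued flows.

*Notation:* Logarithms are natural. A tilde marks training samples. At agent $k$, $\mathbb E_\gamma$ denotes expectation over a fresh observation $h$ from class $\gamma$, with the training outcome held fixed.

## 2. The multi-class SML strategy

There are $K$ agents and a set $\Gamma$ of $M\ge2$ classes. Under class $\gamma$, agent $k$ observes features in an arbitrary space $\mathcal H_k$ with unknown law $L_k(\cdot|\gamma)$. It holds $N$ training samples $\widetilde h_{k,\gamma,1},\dots,\widetilde h_{k,\gamma,N}$ from each class. During prediction it receives $h_{k,1},\dots,h_{k,S}$ from $L_k(\cdot|\gamma_0)$, where $\gamma_0$ is the true state. All samples are independent.

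### 2.1. Training phase

We treat binary learning as a black box that has been run on separate data. Corollary 3 accounts for its cost.

**Assumption 1 (Pairwise classifiers).** For all $\gamma\ne\gamma'$, agent $k$ has a fixed function $f_{k,\gamma\gamma'}=-f_{k,\gamma'\gamma}$ from $\mathcal H_k$ to $[-1,1]$.

The *gain* of $f=f_{k,\gamma\gamma'}$ is the amount by which its exponential risk improves on that of the zero function:
$$\Delta_{k,\gamma\gamma'}\triangleq1-\tfrac12\big(\mathbb E_\gamma e^{-f}+\mathbb E_{\gamma'}e^{f}\big).\tag{1}$$
If $f$ is half the log-likelihood ratio, the gain is the squared Hellinger distance. In general it may be negative. Put $V=\mathbb E_\gamma f^2+\mathbb E_{\gamma'}f^2$. Since $1+x+x^2/3\le e^x\le1+x+x^2$ on $[-1,1]$,
$$-\tfrac12V\;\le\;\Delta_{k,\gamma\gamma'}-\tfrac12(\mathbb E_\gamma f-\mathbb E_{\gamma'}f)\;\le\;-\tfrac16V.\tag{2}$$

**Assumption 2 (Global identifiability).** There is $\Delta>0$ such that $\frac1K\sum_k\Delta_{k,\gamma\gamma'}\ge\Delta$ for all $\gamma\neq\gamma'$.

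Each agent runs the following algorithm on its own, so we drop the index $k$. Choose $0<\nu\le1/4$ and $\sqrt\nu/M\le\eta\le1/4$, and set
$$B\triangleq\log\frac{M^2}\nu,\qquad\theta\triangleq\frac{\log(1/\eta)}{2B},\qquad N_\star\triangleq\frac{\eta N}{\log(1/\eta)}.\tag{3}$$
The agent maintains a probability vector $q$ on ordered pairs of distinct classes, initially uniform. Each round $n=1,\dots,N$ has two steps.

*Coupling.* For a feature $h$, define
$$D_\gamma(h)\triangleq\sum_{\gamma'\ne\gamma}\frac{q_{\gamma\gamma'}+q_{\gamma'\gamma}}2\,e^{-f_{\gamma\gamma'}(h)/2}.\tag{4}$$
Let $u^{(n)}(h)$ be the positive probability vector $u$ that satisfies, for some $\varrho>0$,
$$\sum_{\gamma'\ne\gamma}q_{\gamma\gamma'}u_{\gamma'}=\varrho\,D_\gamma(h)\,u_\gamma\qquad\text{for all }\gamma.\tag{5}$$
By the Perron–Frobenius theorem it exists, is unique, and depends continuously on the coefficients.

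*Reweighting.* Using the $n$-th sample of each class, compute
$$R_{\gamma\gamma'}=\frac{u^{(n)}_{\gamma'}(\widetilde h_{\gamma,n})}{u^{(n)}_{\gamma}(\widetilde h_{\gamma,n})},\qquad C_{\gamma\gamma'}=\frac{e^{-f_{\gamma\gamma'}(\widetilde h_{\gamma,n})/2}+e^{f_{\gamma\gamma'}(\widetilde h_{\gamma',n})/2}}2.\tag{6}$$
These are the losses of the coupled model and of the pairwise classifier. Put $G_{\gamma\gamma'}=1+\frac\eta2(R_{\gamma\gamma'}-C_{\gamma\gamma'})$, which is positive, and update
$$q_{\gamma\gamma'}\leftarrow(1-\nu)\frac{q_{\gamma\gamma'}G_{\gamma\gamma'}}{\langle q,G\rangle}+\frac\nu{M(M-1)}.\tag{7}$$

After $N$ rounds, the trained score is
$$c(h,\gamma)\triangleq\frac\theta N\sum_{n=1}^N\log u^{(n)}_\gamma(h).\tag{8}$$
Evaluating it requires $N$ Perron vectors of $M\times M$ matrices.

### 2.2. Prediction phase

**Assumption 3 (Combination policy).** The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector, normalized to sum to one, is $p$.

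Starting from $\lambda_{k,0}=0$, the agents update their unnormalized log-beliefs by
$$\lambda_{k,i}(\gamma)=\sum_{\ell=1}^Ka_{\ell k}\Big(\lambda_{\ell,i-1}(\gamma)+\frac{c_\ell(h_{\ell,i},\gamma)}{p_\ell}\Big).\tag{9}$$
This is a Bayes update with the surrogate likelihood $e^{c_\ell/p_\ell}$, followed by geometric pooling. The graph enters our bounds through the finite constant
$$\kappa_k\triangleq\frac1K\sum_{t\ge1}\sum_{\ell=1}^K\Big|\frac{[A^t]_{\ell k}}{p_\ell}-1\Big|.\tag{10}$$
If $A$ is symmetric with second largest eigenvalue modulus $\sigma$, then $\kappa_k\le\sum_{t\ge1}\min\{2,\sqrt K\sigma^t\}\le(1+\log K)/(1-\sigma)$.

As in [1], ties count as errors:
$$P^e_{k,S}\triangleq\mathbb P\big(\lambda_{k,S}(\gamma)\ge\lambda_{k,S}(\gamma_0)\text{ for some }\gamma\ne\gamma_0\big).$$
The probability is over both phases.

## 3. Consistency of the multi-class strategy

The quality of the trained scores on the ordered pair $(\gamma,\gamma')$ is measured by
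$$m_{k,\gamma\gamma'}\triangleq\mathbb E_\gamma\exp\{c_k(h,\gamma')-c_k(h,\gamma)\},$$
which is random through the training set. Define the increasing affine function
$$\Omega(x)\triangleq\theta\Big[\frac x2-\frac4\eta\Big(\nu+\frac{\log M}N\Big)\Big].\tag{11}$$

**Theorem 1 (Coupling guarantee).** *Under Assumption 1, for every agent $k$, all $\gamma\ne\gamma'$ and all $0\le T\le N_\star$,*
$$\mathbb E\big[m_{k,\gamma\gamma'}^{\,T}\big]\le\exp\{-T\,\Omega(\Delta_{k,\gamma\gamma'})\}.\tag{12}$$
*Moreover, $|c_k(h,\gamma)-c_k(h,\gamma')|\le\theta B$ for every $h$.*

*Proof.* See Appendix A. ∎

The bound for a pair involves only the gain of that pair. It is unaffected by how poor or contradictory the other classifiers are.

Extending the definition in [1], we call training *$\delta$-margin consistent* if
$$\frac1K\sum_k\mathbb E_\gamma\big[c_k(h,\gamma)-c_k(h,\gamma')\big]>\delta\qquad\text{for all }\gamma\ne\gamma'.\tag{13}$$
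For $\delta\ge0$, the law of large numbers then shows that every agent eventually learns the true state.

**Corollary 1 (Probability of $\delta$-margin consistent training).** *Under Assumptions 1 and 2, condition (13) holds with probability at least $1-M^2\exp\{-KN_\star(\Omega(\Delta)-\delta)\}$.*

*Proof.* By Jensen's inequality, failure on a pair implies $\prod_km_{k,\gamma\gamma'}\ge e^{-K\delta}$. Raise this to the power $N_\star$, and apply Markov's inequality, independence across agents, (12) and a union bound. ∎

For example, with $\eta=1/4$ and $\nu=\Delta/256$, we have $\Omega(\Delta)\ge3\theta\Delta/8$ as soon as $N\ge256\,\Delta^{-1}\log M$.

## 4. Non-asymptotic performance and its fundamental limit

**Theorem 2 (Multi-class classification error).** *Under Assumptions 1–3, for every true state, every agent $k$ and all $N,S\ge1$,*
$$P^e_{k,S}\le(M-1)\exp\Big\{-K\min\{S,N_\star\}\Big(\Omega(\Delta)-\frac{\kappa_k\theta B}S\Big)\Big\}.\tag{14}$$

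*Proof.* See Appendix B. ∎

A larger training set permits a smaller step size $\eta$, and hence a larger scale $\theta$. Tuning the parameters gives the following rate.

**Corollary 2 (Achievable exponent).** *Let $\Lambda=\log(M/\Delta)$, and suppose that $\Delta\min\{N,S\}\ge256\log M$ and $\Delta S\ge80\kappa_k\Lambda$. Choose $\eta=\min\{\frac14,\max\{\sqrt{S/N},\Delta/M\}\}$ and $\nu=\eta\Delta/64$. Then*
$$P^e_{k,S}\le M\exp\Big\{-\frac{K\Delta S}{1000}\min\Big\{1,\frac{\log(1+N/S)}\Lambda\Big\}\Big\}.\tag{15}$$

*Proof.* See Appendix B. ∎

We now include the cost of learning the pairwise classifiers. Let $\mathcal F_k$ be a class of functions $\mathcal H_k\to[-1,1]$ that is closed under negation, and assume that empirical maxima over it are attained. Let $\rho_k$ be its expected Rademacher complexity on $N$ samples, maximized over the $M$ classes. Define
$$\xi_{k,\gamma\gamma'}\triangleq\tfrac12\sup_{f\in\mathcal F_k}(\mathbb E_\gamma f-\mathbb E_{\gamma'}f),\qquad\xi^2\triangleq\min_{\gamma\ne\gamma'}\frac1K\sum_k\xi_{k,\gamma\gamma'}^2.$$

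**Corollary 3 (Training and testing sample complexity).** *Let $\xi>0$, $\varepsilon\in(0,1)$ and $\Lambda=\log(32M/\xi^2)$. Suppose that Assumption 3 holds, that $\frac1K\sum_k\rho_k^2\le\xi^2/512$, and that*
$$N\ge\frac{C_0}{\xi^2}\Big(\log\frac{KM}\varepsilon+\frac\Lambda K\log\frac M\varepsilon\Big),\qquad S\ge\frac{C_0\Lambda}{\xi^2}\Big(\kappa_k+\frac1K\log\frac M\varepsilon\Big),$$
*where $C_0$ is a universal constant. Then $2N$ samples per class at each agent suffice to achieve $P^e_{k,S}\le2\varepsilon$.*

*Proof.* See Appendix B. ∎

For classes of VC dimension $d$ we have $\rho_k^2=O(d/N)$ [21]. The training requirement is therefore the binary one, $O(d/\xi^2)$, plus a term polylogarithmic in $M$.

We next show that the unusual factor in (15) is unavoidable. Call a strategy *additive with independent training* if it has the following form. Agent $k$ computes real-valued functions $c_{k,1},\dots,c_{k,S}$ from its own training set, its own pairwise classifiers and a random seed, by an arbitrary rule. The decision then maximizes $\sum_{k,i}c_{k,i}(h_{k,i},\gamma)$ over $\gamma$. This covers (9) with any local learning algorithm, any combination policy and any positive initial beliefs. It also covers a fusion center that adds the scores.

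Let $P^\star$ be the infimum over these strategies of the worst-case probability of error. The worst case is over the true state and over all likelihoods and classifiers that satisfy Assumptions 1 and 2. Define
$$\mathsf E\triangleq K\Delta S\min\Big\{1,\frac{\log(1+N/S)}{\log M}\Big\}.$$

**Theorem 3 (Converse).** *If $M\ge256$, $K\ge18\log^2M$ and $\Delta\le1/256$, then for all $N,S\ge1$,*
$$P^\star\ge\exp\{-1024\,\mathsf E-K\}.\tag{16}$$

*Proof.* See Appendix C. ∎

Breaking ties uniformly at random would reduce the error by at most a factor of two.

**Corollary 4 (Optimal error exponent).** *If, in addition, $\Delta\ge1/M$ and $\Delta\min\{N,S\}\ge256\log M$, then*
$$\frac{\mathsf E}{3000}\le-\log P^\star\le1025\,\mathsf E.$$
*Rule (9) achieves the exponent $\mathsf E/3000$ at every agent with $\Delta S\ge160\kappa_k\log M$.*

*Proof.* Since $S\log(1+N/S)\ge\min\{N,S\}\log2$, we have $\mathsf E\ge177K\ge17000\log M$. Combine (16) with (15), where now $\Lambda\le2\log M$. Uniform averaging over the complete graph has $\kappa_k=0$. ∎

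For comparison, suppose a fusion center receives all $\binom M2$ debiased pairwise statistics and selects the class that wins all its comparisons. Appendix B shows that its probability of error is at most
$$M\exp\{-\tfrac2{15}K\Delta\min\{N,S\}\}.\tag{17}$$
The factor $\log M$ in $\mathsf E$ is thus the price of pooling one independently trained belief vector per agent.

## 5. Performance under mismatch

So far both phases have shared one generative model. We now allow the prediction data to follow any law. For a finite set $\mathcal F$ of functions $\mathcal H\to[-1,1]$, write $\|P-P'\|_{\mathcal F}=\max_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_{P'}f|$.

**Theorem 4 (Optimal tolerance to mismatch).**

*(a) For any such $\mathcal F$ and any distributions $\{P_\gamma\}_{\gamma\in\Gamma}$, there are scores $c(\cdot,\gamma)$ in the span of $\mathcal F$ and the constants such that, for every distribution $P$ and all $\gamma,\gamma'$,*
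$$\log\mathbb E_Pe^{c(h,\gamma')-c(h,\gamma)}\le\frac12\|P-P_\gamma\|_{\mathcal F}^2-\frac12\Big(\frac{\|P_\gamma-P_{\gamma'}\|_{\mathcal F}}{32\log M}\Big)^2.\tag{18}$$
*They satisfy $|c(h,\gamma)-c(h,\gamma')|\le4$.*

*(b) For infinitely many $M$, there are $M$ distributions on a finite alphabet, with smallest pairwise $\ell_1$ distance $d_{\min}>0$, such that the following holds. For any scores whatsoever, there exist $\gamma\ne\gamma'$ and $P$ with*
$$\|P-P_\gamma\|_1\le\frac{6\,d_{\min}}{\log M}\qquad\text{and}\qquad\mathbb E_P\,c(h,\gamma')\ge\mathbb E_P\,c(h,\gamma).$$

*Proof.* See Appendix D. ∎

Agent $k$ can apply part (a) to any finite set $\mathcal F_k$ and any nominal models $P_{k,\gamma}$, such as its pairwise classifiers and its empirical distributions.

**Corollary 5 (Classification error under mismatch).** *Run (9) with these scores, and let the observations of agent $\ell$ have an arbitrary law $P_\ell$. Given the training outcome, the probability that $\lambda_{k,S}(\gamma')\ge\lambda_{k,S}(\gamma)$ is at most*
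$$\exp\Big\{4K\kappa_k-\frac S2\sum_\ell\Big[\frac{\|P_{\ell,\gamma}-P_{\ell,\gamma'}\|^2_{\mathcal F_\ell}}{(32\log M)^2}-\|P_\ell-P_{\ell,\gamma}\|^2_{\mathcal F_\ell}\Big]\Big\}.$$

*Proof.* Use (B.1) with $4$ in place of $\theta B$, then apply Markov's inequality to $e^X$ and use (18). ∎

Theorem 4 also applies to a single decision maker. Let $\mathcal F$ consist of the signs of the pairwise differences of densities, and let $d^\star=\min_\gamma\|P-P_\gamma\|_1$. Given $S$ samples from $P$, any maximizer $\widehat\gamma$ of $\sum_ic(h_i,\gamma)$ satisfies
$$\|P-P_{\widehat\gamma}\|_1\le d^\star+32\log M\sqrt{(d^\star)^2+2S^{-1}\log(M/\varepsilon)}$$
with probability at least $1-\varepsilon$, by (18) and a union bound. Hence empirical risk minimization with a suitable fixed loss selects among $M$ hypotheses in total variation with approximation factor $O(\log M)$. By part (b), no fixed loss achieves $o(\log M)$ in general.

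## 6. Concluding remarks

Multi-class SML reduces to binary learning with a logarithmic overhead, and this overhead is necessary both under limited training and under mismatch. The constants have not been optimized, and the tuning in Corollary 2 uses $S$ and a lower bound on the gain. The matching converse requires $K\ge18\log^2M$ and $\Delta\ge1/M$. The optimal exponent for smaller networks, for smaller gains, and for agents that train jointly remains open.

## Appendix A. Proof of Theorem 1

Put $s=1/B$ and $\tau=s\eta/(2\theta)=\eta/\log(1/\eta)$, so that $N_\star=\tau N$. The constraints on $\eta$ give $B\ge2\log(1/\eta)\ge2\log4$. Hence $\theta\le1/4$ and $s<1/2$.

**Lemma 1 (Two scalar inequalities).** *For $0<R\le e^B$ and $0<C\le\sqrt e$,*
$$(1+\eta(R-1))^{-s}\le1-2\tau(R^\theta-1),\qquad(1-\eta(C-1))^{-s}\le1+\tau\theta(C^2-1).$$

*Proof.* Let $g(x)=1-(1+\eta(x-1))^{-s}-2\tau(x^\theta-1)$. Then $g(1)=0$ and
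$$g'(x)=s\eta\big[(1+\eta(x-1))^{-s-1}-x^{\theta-1}\big].$$
This has the sign of $x^\alpha-1-\eta(x-1)$, where $\alpha=(1-\theta)/(1+s)\in(\frac12,1)$. The latter function is concave, vanishes at $1$, and has slope $\alpha-\eta>0$ there. So $g$ decreases on $(0,1]$, and on $[1,\infty)$ it first increases and then decreases. It therefore suffices to check $x=e^B$. Since $\eta e^B\ge e^{B/2}$ and $e^{\theta B}=\eta^{-1/2}$,
$$g(e^B)\ge1-e^{-1/2}-\frac{2(\sqrt\eta-\eta)}{\log(1/\eta)}\ge1-e^{-1/2}-\frac1{2\log4}>0.$$

For the second inequality put $y=C-1$, and note that $\eta/(1-\eta y)\le1/2$. Concavity of $x^s$ gives
$$(1-\eta y)^{-s}\le1+\frac{s\eta y}{1-\eta y}\le1+s\eta\Big(y+\frac{y^2}2\Big)=1+\tau\theta(C^2-1).\qquad∎$$

*Step 1: the eigenvalue in (5) is at most one.* Multiply (5) by $u_\gamma$ and sum over $\gamma$. The arithmetic–geometric mean inequality and the antisymmetry of $f$ give
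$$\varrho\sum_\gamma D_\gamma u_\gamma^2=\sum_{\gamma\ne\gamma'}q_{\gamma\gamma'}u_\gamma u_{\gamma'}\le\sum_{\gamma\ne\gamma'}q_{\gamma\gamma'}\frac{u_\gamma^2e^{-f_{\gamma\gamma'}/2}+u_{\gamma'}^2e^{-f_{\gamma'\gamma}/2}}2=\sum_\gamma D_\gamma u_\gamma^2.$$
Thus $\varrho\le1$. Consequently, for every $h$ and $\gamma$,
$$\sum_{\gamma'\ne\gamma}q_{\gamma\gamma'}\frac{u_{\gamma'}(h)}{u_\gamma(h)}\le D_\gamma(h)\le\frac{\sqrt e}2<1.\tag{A.1}$$
Every weight is at least $\nu/M^2$, so every ratio $u_{\gamma'}/u_\gamma$ is at most $e^B$. By (8), this proves the bound on score differences.

*Step 2: a bound valid for every training set.* Apply (A.1) for each class $\gamma$ at its own sample $\widetilde h_{\gamma,n}$, and sum:
$$\langle q,R\rangle\le\sum_\gamma D_\gamma(\widetilde h_{\gamma,n})=\langle q,C\rangle.$$
Hence $\langle q,G\rangle\le1$. Fix a pair $(\gamma,\gamma')$, and write $R_n,C_n,G_n$ for its values in round $n$. By (7), round $n$ multiplies its weight by at least $(1-\nu)G_n$. The weight starts above $M^{-2}$ and never exceeds one. Therefore
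$$\prod_{n=1}^NG_n\le M^2(1-\nu)^{-N}\le e^{2(\log M+\nu N)}.\tag{A.2}$$

*Step 3: passing to expectations.* Let $\mathbb E_n$ denote expectation given the first $n-1$ rounds, and put $m_n=\mathbb E_nR_n^\theta$. The factor $G_n$ is the average of $1+\eta(R_n-1)$ and $1-\eta(C_n-1)$. Convexity of $x^{-s}$ and Lemma 1 give
$$G_n^{-s}\le1-\tau(R_n^\theta-1)+\tfrac{\tau\theta}2(C_n^2-1).$$
By convexity of the square and (1), $\mathbb E_nC_n^2\le1-\Delta_{\gamma\gamma'}$. Using $1+x\le e^x$ and $\log m_n\le m_n-1$, we get
$$\mathbb E_nG_n^{-s}\le m_n^{-\tau}e^{-\tau\theta\Delta_{\gamma\gamma'}/2}.$$
Since $m_n$ is determined by the earlier rounds, iterating yields $\mathbb E\prod_nG_n^{-s}m_n^\tau\le e^{-N_\star\theta\Delta_{\gamma\gamma'}/2}$. Insert (A.2) and use $2s=4\tau\theta/\eta$:
$$\mathbb E\prod_nm_n^\tau\le\exp\{-N_\star\Omega(\Delta_{\gamma\gamma'})\}.$$
Hölder's inequality applied to (8) gives $m_{\gamma\gamma'}\le\prod_nm_n^{1/N}$. This proves (12) for $T=N_\star$, and Jensen's inequality extends it to smaller $T$. ∎

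## Appendix B. Proof of Theorem 2 and its corollaries

*Theorem 2.* Unrolling (9) gives
$$\lambda_{k,S}(\gamma)=\sum_{i=1}^S\sum_{\ell=1}^K\frac{[A^{S+1-i}]_{\ell k}}{p_\ell}\,c_\ell(h_{\ell,i},\gamma).$$
Fix $\gamma\ne\gamma_0$ and let $X=\sum_{i,\ell}[c_\ell(h_{\ell,i},\gamma)-c_\ell(h_{\ell,i},\gamma_0)]$. By (10) and the bound on score differences,
$$\lambda_{k,S}(\gamma)-\lambda_{k,S}(\gamma_0)\le X+K\kappa_k\theta B.\tag{B.1}$$
Put $T=\min\{S,N_\star\}$ and $t=T/S\le1$. Given the training sets, independence and concavity of $x^t$ bound the expectation of $e^{tX}$ by $\prod_\ell m_{\ell,\gamma_0\gamma}^T$. The training sets are independent across agents, so Theorem 1 and Assumption 2 give $\mathbb Ee^{tX}\le e^{-KT\Omega(\Delta)}$. Markov's inequality and a union bound over $\gamma$ prove (14). ∎

*Corollary 2.* We have $\Delta\le1$ and $\eta\ge\Delta/(2M)$. Hence the parameters are admissible, and $B\le\log(128M^3/\Delta^2)\le10\Lambda$. Also $\eta N\ge\min\{N,S\}/4$. The hypotheses then give
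$$\Omega(\Delta)-\frac{\kappa_k\theta B}S\ge\theta\Delta\Big(\frac12-\frac1{16}-\frac1{16}-\frac18\Big)=\frac{\theta\Delta}4.\tag{B.2}$$
It remains to bound $T\theta$ from below.

If $S\ge N/16$, then $\eta=1/4$ and $T\ge N/16$. So $T\theta\ge N/(250\Lambda)\ge S\log(1+N/S)/(250\Lambda)$.

If $S<N/16$, then $N_\star\ge\eta^2N\ge S$, so $T=S$. In this case $\log(1/\eta)\ge\min\{\frac14\log(1+N/S),\Lambda\}$, which gives $\theta\ge\frac1{80}\min\{1,\log(1+N/S)/\Lambda\}$.

In both cases, (14) implies (15). ∎

*Corollary 3.* Use the first $N$ samples of each class to learn pairwise classifiers. By symmetrization and McDiarmid's inequality [21], the following holds with probability at least $1-\varepsilon$. For every agent $k$ and every class, all empirical means over $\mathcal F_k$ are within
$$\zeta_k=2\rho_k+\sqrt{2\log(KM/\varepsilon)/N}$$
of their expectations.

For each unordered pair, let $\widehat f$ maximize half the difference of the two empirical means, and let $\widehat\xi\in[0,1]$ be the maximum. Set $f_{k,\gamma\gamma'}=-f_{k,\gamma'\gamma}=\widehat\xi\widehat f/2$. By (2) and $\xi_{k,\gamma\gamma'}\le\widehat\xi+\zeta_k$,
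$$\Delta_{k,\gamma\gamma'}\ge\frac{\widehat\xi(\widehat\xi-\zeta_k)}2-\frac{\widehat\xi^2}4\ge\frac{\widehat\xi^2}8-\frac{\zeta_k^2}2\ge\frac{\xi_{k,\gamma\gamma'}^2}{16}-\zeta_k^2.$$
For $C_0\ge256$, the average of $\zeta_k^2$ is at most $\xi^2/32$. Thus Assumption 2 holds with $\Delta=\xi^2/32$.

Run the algorithm on the remaining samples with $\eta=1/4$ and $\nu=\Delta/256$. Again $B\le10\Lambda$, and (B.2) holds for large $C_0$. The bound (14) is then at most $M\exp\{-K\Delta\min\{N,S\}/(400\Lambda)\}\le\varepsilon$. ∎

*Bound (17).* For the pair $(\gamma_0,\gamma)$, each agent computes the average of $f=f_{k,\gamma_0\gamma}$ on its stream, minus the midpoint of its two training averages. Let $Z$ be the sum over agents, $T=\min\{N,S\}$ and $t=2/15$. By Jensen's inequality,
$$\mathbb Ee^{-tTZ}\le\prod_k\big(\mathbb E_{\gamma_0}e^{-tf}\;\mathbb E_{\gamma_0}e^{tf/2}\;\mathbb E_\gamma e^{tf/2}\big)^T.$$
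The logarithm of the $k$-th bracket is at most $-\frac t2(\mathbb E_{\gamma_0}f-\mathbb E_\gamma f)+\frac54t^2V$. By (2), this is at most $-t\Delta_{k,\gamma_0\gamma}$. Markov's inequality and a union bound give (17). ∎

## Appendix C. Proof of Theorem 3

We arrange the classes on a tree. Along a path from a leaf to the root, the score differences of consecutive classes add up to the score difference of the endpoints. An agent that separates neighbors must therefore be about $\log M$ times more confident about the endpoints. Misleading a fraction $1/\log M$ of the agents then cancels the evidence of all the others.

*Step 1: the local model.* Let $r=\lfloor\log_2M\rfloor$, so that $r\ge\max\{8,\log M\}$, and let $\omega=128\Delta\le1/2$. Identify $2^r$ of the labels with the field $\mathbb F$ of that size. Identify $2^r-1$ elements of $\mathbb F$ with the nodes of a complete binary tree with $r$ levels and root $o$.

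The alphabet consists of the leaves, an erasure symbol $*$, and one private symbol for each label outside the tree. For a node $v$, let $U_v$ be uniform on the leaves below $v$. For any other label $v$, let $U_v$ be the point mass at its private symbol. Then $\|U_v-U_{v'}\|_1\ge1$ whenever $v\ne v'$. Define
$$P[U]=(1-\omega)\delta_*+\tfrac\omega2(U_o+U),\qquad f_{vv'}=\tfrac18\operatorname{sign}(U_v-U_{v'}),$$
where $\delta_*$ is the point mass at $*$ and $\operatorname{sign}(0)=0$. When *role* $v$ has law $P[U_v]$, (2) shows that every gain is at least $\omega/32-\omega/64=\omega/64$.

Suppose all agents use this model. With probability $(1-\omega)^{KS}\ge e^{-2\omega KS}$, every observation is erased, and the decision then carries no information on the state. Hence
$$P^\star\ge\tfrac12e^{-256K\Delta S}.\tag{C.1}$$

*Step 2: a balanced random pair.* Draw a uniform leaf $x$ and an independent uniform $j\in\{0,\dots,r-1\}$. Let $v$ and $v'$ be the ancestors of $x$ at depths $j$ and $j-1\pmod r$. Thus $(v,v')$ is a child and its parent if $j\ge1$, and equals $(o,x)$ if $j=0$. Every possible value of $(v,v')$ has probability at least $M^{-2}$.

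Let $Q_{vv'}$ be the conditional law of $x$ given $(v,v')$. It equals $U_v$ if $v\ne o$, and $U_{v'}$ if $v=o$. The pairs $(v,x)$ and $(v',x)$ have the same law. Consequently, for every function $\Psi$,
$$\mathbb E[\Psi(h,v)-\Psi(h,v')]=0\tag{C.2}$$
when $h$ is drawn from $\frac12(U_o+Q_{vv'})$, and also when $h=*$.

*Step 3: a random instance.* Draw a uniform ordered pair $(\gamma_0,\gamma_1)$ of distinct elements of $\mathbb F$. The true state is $\gamma_0$. Independently for each agent, draw $(v_k,v_k')$ as in Step 2. Let $\sigma_k$ be the unique affine bijection of $\mathbb F$ that sends $(v_k,v_k')$ to $(\gamma_0,\gamma_1)$, extended by the identity outside $\mathbb F$.

At agent $k$, class $\sigma_k(v)$ plays role $v$, and the pairwise classifiers are relabeled accordingly. There is one modification. If $v_k=o$, we call the agent *misled* and change the law of its class $\gamma_0$, in both phases, to
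$$P\big[(1-t)U_o+tU_{v_k'}\big],\qquad t=\frac S{N+S}.$$

For $v\neq o$, the function $f_{ov}$ takes its minimum value on the whole support of $U_v$. So the difference of means in (2) stays nonnegative, and every gain of a misled agent is at least $-\omega/64$.

The number $J$ of misled agents is binomial with parameters $K$ and $1/r$. If $J\le2K/r$, then $J\le K/4$, and every average gain is at least $\omega/128=\Delta$. The instance then satisfies Assumptions 1 and 2. By the Chernoff bound,
$$\mathbb P(J>2K/r)\le e^{-K/(3r)}\le M^{-4}\le\frac1{64M^3}.\tag{C.3}$$

*Step 4: a reference measure.* Let $\mathbb Q$ draw the instance in the same way but generate the data differently. Training samples of role $v$ come from the unmodified law $P[U_v]$, and the stream of agent $k$ comes from $P[Q_{v_kv_k'}]$. For agents that are not misled, this changes nothing.

Let $\mathcal G$ be generated by the training samples indexed by role, the random seeds, and the positions of the erasures in the streams. Under $\mathbb Q$, it is independent of the instance. Put
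$$X=\sum_kX_k,\qquad X_k=\sum_i\big[c_{k,i}(h_{k,i},\gamma_0)-c_{k,i}(h_{k,i},\gamma_1)\big].$$
An error occurs whenever $X\le0$.

Because training is independent, the scores of agent $k$ are determined by $\mathcal G$ and $\sigma_k$. Given $\mathcal G$, the map $\sigma_k$ is uniform on the affine group, and it is independent of $(v_k,v_k')$ together with the agent's stream. Applying (C.2) to $\Psi(h,v)=c_{k,i}(h,\sigma_k(v))$ gives $\mathbb E_{\mathbb Q}[X|\mathcal G]=0$. Hence some value of $(\gamma_0,\gamma_1)$, depending on $\mathcal G$, makes the conditional mean of $X$ nonpositive. This value is drawn with probability at least $M^{-2}$. Condition on it and on $\mathcal G$. The variables $X_k$ are then independent.

We bound the kurtosis $\mathbb EY^4/(\mathbb EY^2)^2$ of $Y=X-\mathbb EX$ using two elementary facts:

- A centered discrete variable whose atoms have probability at least $\beta$ has kurtosis at most $1/\beta$.
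- A kurtosis bound of at least $3$ is preserved by sums of independent centered variables.

Given $(v_k,v_k')$, the summands of $X_k$ are independent, with atoms of probability at least $1/M$. So the conditional kurtosis of $X_k$ is at most $M$. Let $z$ be the conditional second moment of $X_k-\mathbb EX_k$. From $(a+b)^4\le8(a^4+b^4)$, the conditional fourth moment is at most $8Mz^2$. The atoms of $(v_k,v_k')$ have probability at least $M^{-2}$, so $\mathbb Ez^2\le M^2(\mathbb Ez)^2$. Thus each $X_k$, and hence $Y$, has kurtosis at most $8M^3$.

If $Y$ is not identically zero, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb Q(Y<0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{32M^3}.$$
If $Y\equiv0$, then $X\le0$ surely. Subtracting (C.3) and restoring the factor $M^{-2}$, we obtain
$$\mathbb Q\big(X\le0,\ J\le2K/r\,\big|\,\mathcal G\big)\ge\frac1{64M^5}.\tag{C.4}$$

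*Step 5: change of measure.* Let $N_k'$ be the number of unerased training samples of role $o$ at agent $k$, and $S_k'$ the number of its unerased observations. At a misled agent, each such training sample has likelihood ratio $\mathbb P/\mathbb Q$ at least $1-t/2\ge e^{-t}$. Each such observation has ratio at least $t$. All other samples have ratio one. So a misled agent contributes a ratio of at least $e^{-W_k}$, where
$$W_k=tN_k'+S_k'\log(1/t).$$

Put $H=S\log(1+N/S)$. The variables $W_k$ are $\mathcal G$-measurable and independent under $\mathbb Q$, with mean $\omega(tN+H)\le2\omega H$. By Markov's inequality, all of them are at most $4\omega H$ with probability at least $2^{-K}$. Together with (C.4), this gives
$$\mathbb P(X\le0,\ J\le2K/r)\ge\frac{2^{-K}}{64M^5}\,e^{-8\omega HK/r}\ge\exp\Big\{-K-\frac{1024K\Delta H}{\log M}\Big\}.$$
By averaging, some instance with $J\le2K/r$ has at least this probability of error. Combining this with (C.1) proves (16). ∎

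## Appendix D. Proof of Theorem 4

In this appendix, $a$, $b$ and $v$ denote classes. A *circulation* is a family $\pi_{ab}\ge0$, $a\ne b$, such that $\sum_b\pi_{ab}=\sum_b\pi_{ba}$ for all $a$. For a family of vectors $y_{ab}$, put
$$(\operatorname{div}y)_a=\sum_b(\pi_{ab}y_{ab}-\pi_{ba}y_{ba}).$$
For symmetric $\pi$, the next lemma follows, up to the constant, from the localization bound of [18]. The adapted vertex measure in its proof comes from [17], and the entropy argument follows [18].

**Lemma 2 (Directed localization).** *Let $\pi$ be a circulation on at most $M$ vertices, and let $y_{ab}$ be vectors in a finite-dimensional normed space. There are vectors $w_a$ such that $\sum_b\pi_{ab}(w_a-w_b)=(\operatorname{div}y)_a$ for all $a$, and*
$$\sum_{a,b}\pi_{ab}\|w_a-w_b\|^2\le(16\log M)^2\sum_{a,b}\pi_{ab}\|y_{ab}\|^2.$$

*Proof.* The support of a circulation is a disjoint union of strongly connected graphs, so we may assume that it is strongly connected. Since $\operatorname{div}y$ sums to zero, a solution $w$ exists. It is unique up to a common shift and linear in $y$. By continuity and scaling, assume that all $y_{ab}\ne0$ and $\sum\pi_{ab}\|y_{ab}\|^2=1$.

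Take dual vectors $z_{ab}$ with $\sum\pi_{ab}\|z_{ab}\|_*^2=1$. By duality, it suffices to show that $\sum\pi_{ab}\langle w_a-w_b,z_{ab}\rangle\le16\log M$. Define a positive probability vector and a Markov generator by
$$\mu_a=\frac14\sum_b\Big[\pi_{ab}\big(\|y_{ab}\|^2+\|z_{ab}\|_*^2\big)+\pi_{ba}\big(\|y_{ba}\|^2+\|z_{ba}\|_*^2\big)\Big],$$
$$(\mathcal L\phi)_a=\frac1{\mu_a}\sum_b\pi_{ab}(\phi_b-\phi_a).$$
Because $\pi$ is a circulation, $\mu$ is stationary. The adjoint $\mathcal L^*$ in $L^2(\mu)$ is the generator built from the reversed circulation.

Put $Y=(\operatorname{div}y)/\mu$ and $Z=(\operatorname{div}z)/\mu$. Then $-\mathcal Lw=Y$, so we may take $w=\int_0^\infty e^{t\mathcal L}Y\,dt$. Summation by parts gives
$$\sum_{a,b}\pi_{ab}\langle w_a-w_b,z_{ab}\rangle=\sum_a\mu_a\langle w_a,Z_a\rangle=2\int_0^\infty\sum_v\mu_v\big\langle(e^{t\mathcal L}Y)_v,(e^{t\mathcal L^*}Z)_v\big\rangle\,dt.\tag{D.1}$$

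Fix $v$. Let $\phi_a=e^{t\mathcal L}(v,a)/\mu_a$ and $I_v(t)=\sum\pi_{ab}(\sqrt{\phi_a}-\sqrt{\phi_b})^2$. We have $(e^{t\mathcal L}Y)_v=\sum\pi_{ab}(\phi_a-\phi_b)y_{ab}$. By the triangle and Cauchy–Schwarz inequalities,
$$\|(e^{t\mathcal L}Y)_v\|^2\le I_v(t)\cdot2\sum_{a,b}\pi_{ab}(\phi_a+\phi_b)\|y_{ab}\|^2\le8I_v(t)\sum_a\mu_a\phi_a=8I_v(t).$$
For $t>0$, the inequality $\log x\le2(\sqrt x-1)$ and the circulation property give
$$\frac d{dt}\sum_a\mu_a\phi_a\log\phi_a=\sum_{a,b}\pi_{ab}\phi_a\log\frac{\phi_b}{\phi_a}\le2\sum_{a,b}\pi_{ab}\big(\sqrt{\phi_a\phi_b}-\phi_a\big)=-I_v(t).$$
This relative entropy is nonnegative and starts at $\log(1/\mu_v)$. Hence $\int_0^\infty I_v\,dt\le\log(1/\mu_v)$, and
$$\int_0^\infty\sum_v\mu_v\|(e^{t\mathcal L}Y)_v\|^2\,dt\le8\sum_v\mu_v\log\frac1{\mu_v}\le8\log M.$$
The same argument gives the same bound for $\mathcal L^*$ and $Z$ in the dual norm. Applying the Cauchy–Schwarz inequality to (D.1) completes the proof. ∎

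*Part (a).* Let $\varphi(h)=(f(h))_{f\in\mathcal F}$, $x_a=\mathbb E_{P_a}\varphi$ and $\Lambda_0=16\log M$. Classes with equal $x_a$ can be given equal scores. We may therefore assume that the $x_a$ are distinct and that there are at least two of them. For vectors $w_a\in\mathbb R^{\mathcal F}$, define the concave functions
$$g_{ab}(w)=\langle w_a-w_b,x_a\rangle-\|w_a-w_b\|_1^2-\frac{\|x_a-x_b\|_\infty^2}{8\Lambda_0^2}.$$

Fix a circulation $\pi$ of total mass one, and put $\Sigma=\sum\pi_{ab}\|x_a-x_b\|_\infty^2$. Choose $y_{ab}$ with
$$\|y_{ab}\|_1=\frac{\|x_a-x_b\|_\infty}{2\Lambda_0^2},\qquad\langle y_{ab},x_a-x_b\rangle=\frac{\|x_a-x_b\|^2_\infty}{2\Lambda_0^2}.$$
Let $w$ be given by Lemma 2 for the $\ell_1$ norm. Then $\sum\pi_{ab}\langle w_a-w_b,x_a\rangle=\sum\pi_{ab}\langle y_{ab},x_a-x_b\rangle$, and so
$$\sum_{a,b}\pi_{ab}\,g_{ab}(w)\ge\frac\Sigma{\Lambda_0^2}\Big(\frac12-\frac14-\frac18\Big)\ge\frac{\min_{a\ne b}\|x_a-x_b\|_\infty^2}{8\Lambda_0^2}>0.$$

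The circulations of mass one form a compact convex set, and this lower bound does not depend on $\pi$. By the minimax theorem, a single $w$ makes the sum positive for all of them. In particular, the lengths $g_{ab}(w)$ have no negative cycle. As in Rochet's argument [19], the shortest-path distances $\beta_a$ from a fixed vertex satisfy $\beta_b-\beta_a\le g_{ab}(w)$. Set $c(h,a)=\langle w_a,\varphi(h)\rangle+\beta_a$. Then, for all $a\ne b$,
$$\mathbb E_{P_a}[c(h,a)-c(h,b)]\ge\|w_a-w_b\|_1^2+\frac12\Big(\frac{\|x_a-x_b\|_\infty}{32\log M}\Big)^2.\tag{D.2}$$

Write $W=\|w_a-w_b\|_1$. Replacing $P_a$ by $P$ changes the mean in (D.2) by at most
$$W\|P-P_a\|_{\mathcal F}\le\tfrac12W^2+\tfrac12\|P-P_a\|_{\mathcal F}^2.$$
The score difference ranges over an interval of length at most $2W$, so Hoeffding's lemma contributes another $W^2/2$. This proves (18).

Finally, the left sides of (D.2) for $(a,b)$ and $(b,a)$ add up to $\langle w_a-w_b,x_a-x_b\rangle\le2W$. Hence $W\le1$, each of them lies in $[0,2]$, and $|c(h,a)-c(h,b)|\le2+2W\le4$. ∎

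*Part (b).* By [20], for infinitely many $M$ there is a connected $14$-regular graph on $M$ vertices with second largest adjacency eigenvalue at most $2\sqrt{13}$ and girth $g\ge\frac23\log_{13}M\ge\frac14\log M$. Orient its edge set $E$. Let $\mathsf B$ be the incidence matrix, whose row for $e=(a,b)$ is $\mathbf 1_a-\mathbf 1_b$. The Laplacian $\mathsf L=\mathsf B^\top\mathsf B$ has spectral gap greater than $6$.

Put $x_a=\mathsf B\mathsf L^+\mathbf 1_a\in\mathbb R^E$, where $\mathsf L^+$ is the pseudoinverse. The spectral gap gives $\|x_a\|_\infty\le\sqrt2/6$ and $\|x_a-x_b\|_\infty\le1/3$.

For any $a\ne b$, the vector $x_a-x_b$ is the unit electrical flow from $a$ to $b$. It is acyclic, so it decomposes into simple paths without cancellation. At most one of these paths is shorter than $g/2$, and that path carries flow at most $1/3$. Thus
$$\|x_a-x_b\|_1\ge g/3.\tag{D.3}$$

For $x\in[-1,1]^E$, define a distribution on $E\times\{\pm\}$ by $P^x(e,\pm)=(1\pm x_e)/(2|E|)$. Then $\|P^x-P^{x'}\|_1=\|x-x'\|_1/|E|$. Take $P_a=P^{x_a}$.

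For arbitrary scores, the expectation of $c(h,a)$ under $P^x$ has the form $\langle w_a,x\rangle+\beta_a$. For each edge $e=(a,b)$, consider two margins: that of $a$ over $b$ at the point $x_a-\frac12\mathbf 1_e$, and that of $b$ over $a$ at the point $x_b+\frac12\mathbf 1_e$. Their sum is
$$\langle w_a-w_b,(\Pi-I)\mathbf 1_e\rangle,\qquad\Pi=\mathsf B\mathsf L^+\mathsf B^\top.$$
Let $\mathsf W$ be the matrix with rows $w_a$. Summing over all edges gives
$$\operatorname{tr}\big(\mathsf B\mathsf W(\Pi-I)\big)=\operatorname{tr}\big(\mathsf W(\Pi-I)\mathsf B\big)=0,$$
because $\Pi\mathsf B=\mathsf B$. So at least one of the margins is nonpositive. The corresponding distribution lies at distance $1/(2|E|)$ from its nominal model. By (D.3), this distance is at most $3d_{\min}/(2g)\le6d_{\min}/\log M$. ∎
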